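# A DICHOTOMY FOR MINIMUM-COST MATCHING WITH CONCAVE COSTS ON PLANE CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma$ be a simple curve in the plane, and let $n$ red and $n$ blue nodes be listed in order along $\Gamma$. Matching $x$ with $y$ costs $f(|x-y|)$, where $|x-y|$ is Euclidean distance and $f$ is a nondecreasing concave function given by an evaluation oracle. Buss and Yianilos find a minimum-cost perfect matching in $O(n\log n)$ time when $\Gamma$ is a segment or a circle. We determine exactly the curves to which this bound extends.

If $\Gamma$ bounds a convex body of constant width, $O(n\log n)$ time suffices. On every other simple closed curve, including every noncircular ellipse, an exact deterministic algorithm needs $n^2-n$ evaluations of $f$. A randomized algorithm with error at most $1/3$ needs $\frac23n^2-n$. No regularity of $\Gamma$ is assumed, and the bounds hold even for smooth $f$ with derivative arbitrarily close to $1$. The reason is that every $n\times n$ matrix occurs as a cost matrix on such a curve, up to scaling and row and column constants.

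We prove the corresponding dichotomy for arcs and, on curves with one-sided tangents, for nonbipartite matching. We also give two hardness results for fixed functions $f$.

**Key words.** assignment problem, concave cost, constant width, lower bound, quadrangle inequality, quasi-convex tour, query complexity

**AMS subject classifications.** 05C70, 52A10, 68Q17, 68U05, 90C27

## 1. Introduction.

We begin with the known fast algorithms for matching $N=2n$ nodes given in order along a curve. When the cost is arclength, linear time suffices by work of Karp and Li [8]; see also Aggarwal et al. [1]. Marcotte and Suri [10] obtain $O(N\log N)$ time for Euclidean distances between the vertices of a convex polygon. Concave costs were studied by Gangbo and McCann [5] in Euclidean space, and by McCann [11] and Delon, Salomon, and Sobolevski [4] on the line.

The work closest to ours is that of Buss and Yianilos [2]. They call a circular list of colored nodes a *quasi-convex tour* if
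$$c(p_1,p_4)+c(p_2,p_3)\le c(p_1,p_3)+c(p_2,p_4)$$
whenever $p_1,p_2,p_3,p_4$ are in circular order, the first two having one color and the last two the other. Their Main Theorem 1.4(ii) matches any such tour with equally many nodes of each color in $O(N\log N)$ time, using the cost function only as an oracle.

Their examples include a concave function of Euclidean distance on a segment or a circle, and Euclidean distance itself on any convex curve. One would like a common generalization, by their method or by another. We show that none exists, and we find all the curves on which every concave function can be handled.

For Euclidean matching, Rohatgi [12] gives a near-quadratic lower bound that assumes the Orthogonal Vectors Conjecture and needs a dimension growing with $N$. Our main bounds are unconditional and planar, but they treat $f$ as an oracle. We know of no earlier lower bound of this kind, or of an earlier link between concave-cost matching and constant width.

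**DEFINITION 1.1.** A *curve* is a subset of the plane homeomorphic to a circle (a *closed curve*) or to $[0,1]$ (an *arc*). It is *convex* if it lies in the boundary of its convex hull. It has *constant width* if it is the boundary of a convex body whose width is the same in all directions. A *penalty function* is a nondecreasing concave function $f:[0,\infty)\to[0,\infty)$.

**DEFINITION 1.2.** A curve is *tame* if, for every penalty function $f$ and all distinct $p_1,p_2,p_3,p_4$ in order along the curve, the numbers $c_{ij}=f(|p_i-p_j|)$ satisfy
$$c_{14}+c_{23}\le c_{13}+c_{24},\tag{1.1}$$
$$c_{12}+c_{34}\le c_{13}+c_{24}.\tag{1.2}$$

These are the inequalities of Kalmanson [7]. They make every tour along the curve quasi-convex, however it is colored.

**DEFINITION 1.3.** A curve is *universal* if, for all $n\ge2$ and $0<\eta<1$, there are $2n$ distinct points $x_1,\dots,x_n,y_1,\dots,y_n$ on it and real numbers $u_i$, $v_j$, and $\kappa>0$ with the following property. For every $M\in[-1,1]^{n\times n}$, some $C^\infty$ penalty function $f$ with $f(0)=0$ and $|f'-1|\le\eta$ satisfies
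$$f(|x_i-y_j|)=u_i+v_j+\kappa M_{ij}\qquad\text{for all }i,j.\tag{1.3}$$

The terms $u_i$ and $v_j$ contribute equally to every perfect matching. Thus (1.3) has the same optimal matchings as $M$.

**MAIN THEOREM 1.4.**

(i) *Every curve is either tame or universal, and none is both.*

(ii) *A closed curve is tame if and only if it has constant width.*

The tame arcs are characterized in section 2.2 by a condition on angles.

**MAIN THEOREM 1.5.** *Let $n$ red and $n$ blue distinct nodes be given in order along a curve $\Gamma$, with costs $f(|x-y|)$ for a penalty function $f$ given by an evaluation oracle.*

(i) *If $\Gamma$ is tame, a minimum-cost perfect matching can be found in $O(n\log n)$ time, counting real operations, distances, and evaluations at unit cost.*

(ii) *If $\Gamma$ is not tame, then for all $n\ge2$ and $0<\eta<1$ there is a placement of the nodes with the following property. Suppose an algorithm finds a minimum-cost perfect matching with probability at least $\sigma$ for every $C^\infty$ penalty function with $|f'-1|\le\eta$. Then on one such function it makes at least $\sigma n^2-n$ evaluations in expectation.*

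*Remark.* Since $n^2$ evaluations always suffice, part (ii) is tight, and for deterministic algorithms so is its leading constant. It holds even if the algorithm knows the nodes in advance and each evaluation also returns all derivatives of $f$. It concerns exact optimization: $\kappa$ is small, and we claim nothing about approximation. The algorithm in part (i) is that of [2]; our contribution there is to identify the curves.

The following examples illustrate the two alternatives.

1. The Reuleaux triangle is tame, as is every convex arc that turns through at most a right angle.

2. The boundary of the unit square is universal, and it shows the idea in its simplest form. If $x=(s,0)$ and $y=(t,1)$ with $s<t$, the strictly concave function $\sqrt{r^2-1}$ takes the value $t-s$ at $r=|x-y|$. So all matchings between such points tie. Strict concavity then leaves room to perturb the function independently at each distinct distance.

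3. Every noncircular ellipse is universal. Thus an arbitrarily small deformation of the circle raises the complexity to quadratic. So does an arbitrarily small concave deformation of Euclidean distance on a fixed noncircular ellipse.

4. The arc $y=\epsilon x^3$, $|x|\le1$, is universal for every $\epsilon>0$, because tame curves turn out to be convex. Yet costs on this arc never decrease as two nodes move apart, so its tours are line-like in the sense of [2].

5. The Koch snowflake is universal, although it has no tangents.

Section 2 reduces the main theorems to one construction, which is given in section 3. Section 4 treats nonbipartite matching, and section 5 treats fixed penalty functions.

## 2. Reductions and lemmas.

### 2.1. Reduction to neutral configurations.

We first isolate the feature of example 2 that yields a lower bound. Throughout, $n\ge2$ and $0<\eta<1$.

**DEFINITION 2.1.** Distinct points $x_1,\dots,x_n,y_1,\dots,y_n$ form an *$\eta$-neutral configuration* if the $n^2$ distances $d_{ij}=|x_i-y_j|$ are distinct and there are real numbers $u_i,v_j$ with the following property. When the data points $(d_{ij},u_i+v_j)$ are joined from left to right, the successive slopes are strictly decreasing and lie in $(1-\eta,1+\eta)$.

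**LEMMA 2.2.** *Given an $\eta$-neutral configuration, there are $\kappa>0$ and smooth functions $f_0$ and $b_{ij}$ such that, for every $M\in[-1,1]^{n\times n}$,*
$$f_M=f_0+\kappa\sum_{i,j}M_{ij}b_{ij}$$
*is a penalty function with $f_M(0)=0$ and $|f_M'-1|\le\eta$. It satisfies (1.3) after a fixed constant is added to all $u_i$. The $b_{ij}$ have disjoint compact supports, in arbitrarily small neighborhoods of the $d_{ij}$.*

*Proof.* Choose $\eta'<\eta$ so that the slopes lie in $(1-\eta',1+\eta')$. Raise each data point by $\theta d_{ij}^2$. For small $\theta>0$, the slopes still decrease strictly and lie in this interval. Through each raised point, draw a line with slope in the interval that passes strictly above the other raised points.

The minimum of these lines is concave and is linear near each $d_{ij}$. Convolve it with a smooth even probability density of small support, which leaves its values at the $d_{ij}$ unchanged. Then subtract $\theta r^2$. The resulting function $g$ has $g(d_{ij})=u_i+v_j$ and $g''\le-2\theta$.

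Let $d=\max d_{ij}$. For small $\theta$ we have $|g'-1|<\eta$ on $[0,d+2]$. Define $f_0$ by $f_0(0)=0$, $f_0'(0)=g'(0)$, and $f_0''=\chi g''$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,d+1]$ and to $0$ beyond $d+2$.

Finally, take smooth bumps $b_{ij}$ with $b_{ij}(d_{ij})=1$ and small disjoint supports in $(0,d+1)$. For small $\kappa$, every $f_M$ is concave and obeys the derivative bound. ∎

**LEMMA 2.3.** *The nodes of an $\eta$-neutral configuration, with the $x_i$ red and the $y_j$ blue, have the property in Main Theorem 1.5(ii).*

*Proof.* Under $f_0$, all perfect matchings tie. Under $f_0-\kappa b_{ij}$, the optimal ones are exactly those containing $x_iy_j$.

Fix the random choices and run the algorithm on $f_0$, making $Q$ evaluations. Mark $(i,j)$ if some evaluation falls in the support of $b_{ij}$ or the output contains $x_iy_j$. At most $Q+n$ pairs are marked. If $(i,j)$ is unmarked, the run on $f_0-\kappa b_{ij}$ is identical, and its output is wrong. Hence each pair is marked with probability at least $\sigma$, and $\mathbb E\,Q+n\ge\sigma n^2$. ∎

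### 2.2. Skew pairs and the main theorems.

For distinct points $p,q$, *chord coordinates* are the positively oriented orthonormal coordinates in which $p=(0,0)$ and $q=(D,0)$ with $D>0$. Vector components $e_1,e_2$ always refer to these coordinates.

**DEFINITION 2.4.** For $p\in\Gamma$, let $T(p)$ be the set of limit points of $(z-p)/|z-p|$ as $z\to p$ in $\Gamma\setminus\{p\}$. It is nonempty by compactness. Distinct points $p,q\in\Gamma$ form a *skew pair* if some $e\in T(p)$ and $e'\in T(q)$ satisfy
$$e_1e_2e_1'e_2'>0.\tag{2.1}$$

In words, the two directions have finite nonzero slopes of the same sign relative to the chord. The condition is symmetric in $p$ and $q$, and it is unchanged if $e$ or $e'$ is negated. For instance, opposite points of a noncircular ellipse form a skew pair unless they lie on an axis.

**LEMMA 2.5.** *A curve with a skew pair contains an $\eta$-neutral configuration for every $n$ and $\eta$.*

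We postpone the proof to section 3.

A convex curve is a segment, the boundary of a convex body, or a subarc of such a boundary. We parametrize it by arclength as $\gamma$, with the convex hull on the left. An interior parameter is *regular* if $\gamma$ is differentiable there. All but countably many are regular.

**DEFINITION 2.6.** A convex curve satisfies the *angle condition* if, for all distinct regular $s,t$, the vectors $e=\gamma'(s)$ and $e'=\gamma'(t)$ have $e_1e_1'\ge0$ in the chord coordinates of $\gamma(s),\gamma(t)$.

Thus a directed chord may not make an acute angle with one of its two forward tangents and an obtuse angle with the other.

**LEMMA 2.7.** *A curve with no skew pair is convex and satisfies the angle condition.*

**LEMMA 2.8.** *A convex curve that satisfies the angle condition is tame.*

**LEMMA 2.9.** *A closed convex curve satisfies the angle condition if and only if it has constant width.*

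Lemma 2.9 is a close relative of classical characterizations of constant width by double normals (see [3]) and by chords (Heppes [6]). We include its short proof.

*Proof of the main theorems.* If $\Gamma$ has a skew pair, Lemmas 2.5, 2.2, and 2.3 show that it is universal and give the lower bound. Otherwise it is tame, by Lemmas 2.7 and 2.8.

No curve is both. Take $n=3$ in Definition 1.3 and choose two blue nodes. The three red nodes divide the circular order into three intervals, and one of these contains neither chosen node. Its endpoints and the two blue nodes occur in the circular pattern red, red, blue, blue. In the quasi-convexity inequality for these four nodes, the terms $u_i,v_j$ cancel, so a suitable $M$ violates it.

It follows that *a curve is tame if and only if it is convex and satisfies the angle condition*. Lemma 2.9 now gives Main Theorem 1.4(ii). Main Theorem 1.5(i) follows from the theorem of [2] stated in the introduction. ∎

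### 2.3. Proofs of Lemmas 2.7–2.9.

A segment satisfies the angle condition and is tame [2, example 1]. We therefore assume that the convex hull $K$ of $\Gamma$ has interior points.

For a convex curve, the tangents in Definition 2.6 satisfy
$$e_2<0<e_2',\qquad\text{or else}\qquad e=e'\ \text{ and }\ e_2=e_2'=0.\tag{2.2}$$
Indeed, $K$ lies to the left of both tangents, so $e_2\le0\le e_2'$. If either component vanishes, the chord lies on a supporting line. That line is then the tangent line at both ends, with the same orientation.

*Proof of Lemma 2.7.* Suppose $\Gamma$ has no skew pair and is not convex.

*Claim* (i). *There is a nonempty open set of lines, each meeting $\Gamma$ in at least three points.*

Some point of $\Gamma$ is interior to $K$, and hence to a convex polygon $P$ with vertices on $\Gamma$. Infinitely many points of $\Gamma$ are then interior to $P$, so one of them, $z$, lies on at most one diagonal of $P$. Triangulate $P$ without that diagonal. Then $z$ is interior to a triangle with vertices on $\Gamma$.

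List $z$ and these three vertices as $p_1,p_2,p_3,p_4$ in order along $\Gamma$. One of the segments $p_1p_3$ and $p_2p_4$ joins $z$ to a vertex, and the other is the opposite side. They are disjoint, so a nonempty open set of lines separates them strictly. Each such line meets the three open subarcs between consecutive $p_i$. This proves the claim.

Segments contained in $\Gamma$ have only countably many directions, since nonparallel ones occupy parameter intervals with disjoint interiors. We can therefore choose axes so that $\Gamma$ contains no vertical segment, and every horizontal line with height in some open interval $J$ meets $\Gamma$ at least three times. Call $p\in\Gamma$ *exceptional* if $T(p)$ contains a horizontal or vertical vector.

*Claim* (ii). *The heights of the exceptional points form a nowhere dense set.*

Consider the points $p$ for which $T(p)$ contains a horizontal vector. Any two of them share a coordinate, since otherwise they would form a skew pair. A set in which every two points share a coordinate lies on a single horizontal or vertical line. A horizontal line contributes one height. A vertical line meets $\Gamma$ in a compact set containing no segment, so it contributes a nowhere dense set of heights. The same argument applies to vertical vectors, and the claim follows.

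Now take a horizontal line with height in $J$ that contains no exceptional point. At each of three points $p$ of $\Gamma$ on it, choose a vector of $T(p)$. All three slopes are finite and nonzero, so two have the same sign. This gives a skew pair, a contradiction.

Hence $\Gamma$ is convex. A violation $e_1e_1'<0$ of the angle condition would force the first case of (2.2), and would therefore give (2.1). ∎

*Proof of Lemma 2.8.* On $(0,\infty)$, every penalty function is a pointwise limit of smooth ones, so assume $f$ is smooth. Put $\rho(s,t)=|\gamma(t)-\gamma(s)|$ and $F=f\circ\rho$. At distinct regular parameters,
$$\frac{\partial^2F}{\partial s\,\partial t}=-f''(\rho)\,e_1e_1'-\frac{f'(\rho)}{\rho}\,e_2e_2'.\tag{2.3}$$
This is nonnegative by the angle condition and (2.2).

Let $p_i=\gamma(t_i)$ with $t_1<t_2<t_3<t_4$. On $[t_1,t_2]\times[t_3,t_4]$, the function $F$ is Lipschitz in $t$, and $\partial F/\partial t$ is Lipschitz in $s$ for each regular $t$. Integrating (2.3) over this rectangle therefore gives (1.1). On a closed curve, rotating the labels gives (1.2).

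It remains to prove (1.2) for an arc. Since $\rho_s=-e_1$ and $\rho_t=e_1'$, the angle condition says that $\rho_s\rho_t\le0$. We draw two consequences.

First, $R(s)=\max_{t\ge s}\rho(s,t)$ is nonincreasing. It is Lipschitz, so it suffices to show $R'(s)\le0$ at a regular $s$ where $R'$ exists. Let $t^*$ be the least maximizer. Near $s$ we have $R\ge\rho(\cdot,t^*)$, with equality at $s$, so $R'(s)=\rho_s(s,t^*)$. By the choice of $t^*$, there are regular $t<t^*$ arbitrarily close to $t^*$ with $\rho_t(s,t)>0$. At these, $\rho_s(s,t)\le0$. Since $\rho_s(s,t)$ is continuous in $t$, we get $R'(s)\le0$.

Second, for regular $s$, the function $\rho(s,\cdot)$ on $t\ge s$ is nondecreasing up to some parameter and nonincreasing afterward. Indeed, the angle $\phi(t)$ from $\gamma'(s)$ to $\gamma(t)-\gamma(s)$ is nondecreasing by convexity. It equals $\pi/2$ at most once, because the inner normal at $\gamma(s)$ meets the boundary of $K$ in only one other point. As $\rho_s=-\cos\phi$, we have $\rho_t\ge0$ while $\phi<\pi/2$ and $\rho_t\le0$ while $\phi>\pi/2$.

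Write $r_{ij}=|p_i-p_j|$. We claim that $r_{13}\ge\min(r_{12},r_{34})$. By continuity we may assume $t_1$ is regular. If $r_{13}<r_{12}$, the second consequence shows that $R(t_1)$ is attained at some $m\in(t_1,t_3)$. The first then gives
$$\rho(m,t_4)\le R(m)\le R(t_1)=\rho(t_1,m).$$
The points $p_1,\gamma(m),p_3,p_4$ are in convex position, so
$$r_{13}+\rho(m,t_4)\ge\rho(t_1,m)+r_{34}.$$
Thus $r_{13}\ge r_{34}$, as claimed. Reflecting and reversing the arc gives $r_{24}\ge\min(r_{12},r_{34})$ as well.

Let $a\le b$ be the numbers $r_{12},r_{34}$, and let $a'\le b'$ be $r_{13},r_{24}$. We have shown $a\le a'$, and convex position gives $a+b\le a'+b'$. If $b\le b'$, then (1.2) follows from monotonicity of $f$. Otherwise $a\le a'\le b'<b$ and $b-b'\le a'-a$. Concavity and monotonicity then give $f(b)-f(b')\le f(a')-f(a)$, which is (1.2). ∎

*Proof of Lemma 2.9.* Let $w(u)$ be the width of $K$ in the direction of a unit vector $u$. Take $u$ horizontal and write
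$$K=\{(x,y):g_-(y)\le x\le g_+(y)\},$$
where $g_-$ is convex and $g_+$ is concave. For horizontal chords through the interior, the angle condition says that $g_-'g_+'\le0$ wherever both derivatives exist. For chords on supporting lines it holds automatically, by (2.2).

Suppose the condition holds. If the minimizing interval of $g_-$ and the maximizing interval of $g_+$ were disjoint, then $g_-'g_+'>0$ almost everywhere between them. So they meet, and $K$ has a chord of length $w(u)$ parallel to $u$. Projecting this chord gives $w(u')\ge w(u)\langle u,u'\rangle$ for all unit vectors $u,u'$. Dividing the angle $\phi$ between them into $k$ equal parts yields $w(u')\ge w(u)\cos^k(\phi/k)$ for large $k$. Letting $k\to\infty$ and interchanging $u$ and $u'$ shows that $w$ is constant.

Conversely, if the width is constant, it equals the diameter. A leftmost and a rightmost point of $K$ must then have the same height. Below that height $g_-'\le0\le g_+'$, and above it both signs are reversed. This holds for every $u$, so the angle condition is satisfied. ∎

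## 3. The construction.

We now prove Lemma 2.5. Fix a skew pair $p,q$ with vectors $e,e'$ satisfying (2.1), and use chord coordinates. The curve, $n$, and $\eta$ are fixed in all limits below.

### 3.1. Preliminaries.

A *branch* at a point of $\Gamma$ is one of the at most two subarcs leaving that point. Along a branch, the polar angle about the point has a continuous determination. Call the branch *straight* if this angle has a finite limit as the point is approached.

Suppose a branch is not straight. Then the angle tends to $\pm\infty$, or its lower and upper limits differ. In the first case, every ray from the point meets the branch arbitrarily close to the point. In the second, the intermediate value theorem gives the same conclusion for every angle strictly between the two limits. Either way, the directions of such rays are dense among the limit directions of the branch.

Every vector of $T(p)$ is a limit direction of a branch at $p$. Condition (2.1) is symmetric and survives small changes of $e$ and $e'$. We may therefore assume one of the following.

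(A) Both $e$ and $e'$ are the directions of straight branches.

(B) The curve contains $q+\tau e'$ for a sequence of values $\tau\downarrow0$.

### 3.2. Two straight branches.

In case (A), we choose the curvature of the penalty function so that the mixed derivative (2.3) vanishes at $(p,q)$. This mixed derivative is the basic object in Kim and McCann's geometry of transport costs [9].

Put $a=e_2/e_1$ and $b=e_2'/e_1'$. By (2.1),
$$\lambda=ab/D>0.$$
For small $\epsilon>0$ and $1\le i,j\le n$, let
$$s_i=\epsilon i\operatorname{sgn}e_1,\qquad t_j=\epsilon nj\operatorname{sgn}e_1'.$$
Let $x_i$ be the first point of the branch at $p$ with first coordinate $s_i$. Let $y_j$ be the first point of the branch at $q$ with first coordinate $D+t_j$. These points exist for small $\epsilon$, and they tend to $p$ and $q$ as $\epsilon\to0$. By straightness,
$$x_i=(s_i,\xi_i),\quad \xi_i=as_i+o(\epsilon),\qquad y_j=(D+t_j,\zeta_j),\quad \zeta_j=bt_j+o(\epsilon).$$

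Taylor expansion gives
$$d_{ij}=D+t_j-s_i+\frac{(\zeta_j-\xi_i)^2}{2D}+O(\epsilon^3).$$
The numbers $(t_j-s_i)/\epsilon$ are distinct integers. So for small $\epsilon$, any two of the distances differ by at least $\epsilon/2$.

Define $g(r)=(r-D)-\frac\lambda2(r-D)^2$ and
$$u_i=-s_i+\frac{\xi_i^2}{2D}-\frac{\lambda s_i^2}{2},\qquad v_j=t_j+\frac{\zeta_j^2}{2D}-\frac{\lambda t_j^2}{2}.\tag{3.1}$$
Then
$$g(d_{ij})=u_i+v_j+\Bigl(\lambda s_it_j-\frac{\xi_i\zeta_j}{D}\Bigr)+O(\epsilon^3)=u_i+v_j+o(\epsilon^2).$$

Consider the slopes of $g$ between consecutive distances. They are all $1+O(\epsilon)$. Since $g''=-\lambda$, each is smaller than the preceding one by at least $\lambda\epsilon/2$. Replacing $g(d_{ij})$ by $u_i+v_j$ changes each slope by only $o(\epsilon)$. Hence the configuration is $\eta$-neutral for all sufficiently small $\epsilon$.

### 3.3. Infinitely many points on a ray.

In case (B), the available points may be very unevenly spaced. We therefore choose the red nodes first and place the blue nodes on a much smaller scale.

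Let $\nu=\pm e'$, with the sign chosen so that $\nu_1>0$. Then $q+\tau\nu\in\Gamma$ for a sequence of nonzero $\tau\to0$. For $x$ near $p$, put
$$r(x)=|q-x|,\qquad A(x)=\frac{\langle\nu,q-x\rangle}{|q-x|}.$$
We have $A(p)=\nu_1>0$. The derivatives of $r$ and $A$ at $p$ in direction $e$ are $-e_1$ and $-\nu_2e_2/D$. By (2.1), they are nonzero and have the same sign.

Take a sequence of points of $\Gamma$ approaching $p$ with limit direction $e$. Eventually $r-r(p)$ and $A-A(p)$ both have this sign along the sequence, and both tend to zero. On a subsequence they are therefore strictly monotone in the same sense. So there are $x_1,\dots,x_n\in\Gamma$, arbitrarily near $p$, with
$$r(x_1)<\dots<r(x_n),\qquad 0<A(x_1)<\dots<A(x_n).$$
Take them so near $p$ that none lies on the line $q+\mathbb R\nu$ and the numbers $\mu_i=A(p)/A(x_i)$ lie in $(1-\eta,1+\eta)$. Since $\mu_1>\dots>\mu_n$, we can choose $u_1,\dots,u_n$ with
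$$\mu_i>\frac{u_{i+1}-u_i}{r(x_{i+1})-r(x_i)}>\mu_{i+1}.\tag{3.2}$$

Now choose distinct points $y_j=q+\tau_j\nu\in\Gamma$, and put $v_j=A(p)\tau_j$. The function $\tau\mapsto|q+\tau\nu-x_i|$ is strictly convex and has derivative $A(x_i)>0$ at $0$. Its local inverse is therefore strictly concave.

Let $\max_j|\tau_j|\to0$. The data points $(d_{ij},u_i+v_j)$ separate into $n$ groups, the $i$th of which tends to $(r(x_i),u_i)$. Within that group, the distances are distinct, and the slopes decrease strictly and tend to $\mu_i$. The slope from group $i$ to group $i+1$ tends to the middle term of (3.2). Thus the configuration is $\eta$-neutral once the $\tau_j$ are small enough. This completes the proof of Lemma 2.5. ∎

## 4. Nonbipartite matching.

Buss and Yianilos [2, section 4] also match an even number $N$ of uncolored nodes in $O(N\log N)$ time when (1.1) and (1.2) hold. This covers every tame curve. The lower bound needs a further step, because without colors our two clusters would be matched internally. We prove it for curves whose branches are all straight. These include all convex curves and all piecewise regular $C^1$ curves.

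**THEOREM 4.1.** *Suppose every branch of $\Gamma$ is straight and $\Gamma$ is not tame. For each $n\ge2$ there are $4n-2$ uncolored nodes on $\Gamma$ with the following property. An algorithm that finds a minimum-cost perfect matching with probability at least $\sigma$ for every penalty function makes at least $\sigma n^2-n$ expected evaluations on some penalty function.*

*Proof.* The curve has a skew pair, and case (A) applies. Take the points of section 3.2 with $\eta=1/2$, and the functions $f_M$ of Lemma 2.2 with all bumps supported beyond $D/2$. Use the penalty functions
$$\tilde f_M(r)=\min\{2r,\ f_M(r)+D-f_0(D/2)\}.$$
They equal $2r$ on $[0,D/2]$. Beyond $D/2$, they equal $f_M$ plus a fixed constant and have slope at most $3/2$.

By (3.1), $|u_i-u_{i+1}|=\epsilon+O(\epsilon^2)$, while $|x_i-x_{i+1}|\ge\epsilon$. The intermediate value theorem gives a point $z_i$ on the subarc from $x_i$ to $x_{i+1}$ with
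$$2|x_i-z_i|-2|z_i-x_{i+1}|=u_i-u_{i+1}.\tag{4.1}$$
Insert these $n-1$ nodes. Insert nodes between the $y_j$ in the same way, using the $v_j$.

As $\epsilon\to0$, the points $x_1,z_1,x_2,\dots,z_{n-1},x_n$, magnified by $1/\epsilon$ about $p$, converge to points on the tangent ray. By (4.1), the limits are distinct and occur in this order. The same holds at $q$.

Both clusters have odd size, so a perfect matching has an odd number of edges between them. For small $\epsilon$, each such edge costs between $D$ and $2D$, and all other edges together cost $O(\epsilon)$. An optimal matching therefore has exactly one long edge.

For an even number of distinct collinear points with linear cost, pairing consecutive points is the unique optimum. By convergence, the remaining nodes in each cluster are paired consecutively when $\epsilon$ is small.

The long edge cannot end at $z_i$. If it did, $x_i$ would be paired with $x_{i+1}$. Exchanging the roles of $x_i$ and $z_i$ would save $2|x_i-z_i|-o(\epsilon)$ on the short edge and add at most $\frac32|x_i-z_i|$ to the long one. Since $|x_i-z_i|$ is of order $\epsilon$, this is a strict improvement. The same argument applies at $q$.

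So the long edge is some $x_iy_j$. Let $C_i$ and $C_j'$ be the costs of the short edges in the two clusters. By (4.1), $C_i+u_i$ is independent of $i$, and likewise $C_j'+v_j$ is independent of $j$. The total cost is therefore a constant plus $\kappa M_{ij}$. The marking argument of Lemma 2.3 now applies unchanged. ∎

## 5. Applications to fixed penalty functions.

The functions $f_M$ have $n^2$ free parameters. We close with two results in which the penalty function is fixed and only the nodes vary.

The *orthogonal vectors problem* asks whether two $n$-element subsets of $\{0,1\}^d$ contain an orthogonal pair with one vector from each set. We combine example 2 with the standard ternary encoding of this problem.

**THEOREM 5.1.** *There is one explicit penalty function $f$ for which the orthogonal vectors problem reduces, in time $n\cdot\mathrm{poly}(d)$, to bipartite matching of $2n$ ordered nodes on the boundary of the unit square. The coordinates and edge costs are rationals of $O(d)$ bits, and each cost is computable in time $\mathrm{poly}(d)$.*

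Thus, for any $\epsilon\in(0,1)$, matching in time $n^{2-\epsilon}$ times a polynomial in the bit length would solve orthogonal vectors in time $n^{2-\epsilon}\mathrm{poly}(d)$.

*Proof.* Let $\psi(x)=(1-4x^2)^3$ for $|x|\le\frac12$, and $\psi(x)=0$ elsewhere. Then $|\psi'|,|\psi''|\le24$. Let $S_d$ be the set of integers in $[0,3^d)$ with no ternary digit $2$. Put $\delta_d=30^{-d}$ and
$$B(z)=-\frac1{100}\sum_{d\ge1}\ \sum_{m\in S_d}\delta_d^2\,\psi\bigl(z/\delta_d-3^d-m\bigr).$$
The supports of the terms have disjoint interiors, so $|B'|,|B''|\le\frac14$ for $z>0$.

Write $h=\sqrt{r^2-1}$. For $\frac12\le h\le\frac34$, set $f(r)=2+h+B(h-\frac12)$. Inside this range,
$$f'=\frac rh(1+B')>0,\qquad f''=\frac{hr^2B''-(1+B')}{h^3}<0.$$
Extend $f$ linearly on both sides, with matching slopes. This gives a penalty function with $f(0)=0$.

Represent a vector $a$ of the first set by a red node $(\frac14-s,0)$, and a vector $b$ of the second by a blue node $(\frac34+t,1)$, where
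$$s=\delta_d\Bigl(3^d+\sum_{k=0}^{d-1}a_k3^k\Bigr),\qquad t=\delta_d\sum_{k=0}^{d-1}b_k3^k.$$
The number $\sum(a_k+b_k)3^k$ lies in $S_d$ exactly when $a$ and $b$ are orthogonal. The edge therefore costs $\frac52+s+t-\delta_d^2/100$ in that case, and $\frac52+s+t$ otherwise. An optimal matching contains an orthogonal pair whenever one exists. Sorting the nodes fits within the time bound, since $n\le2^d$. ∎

Finally, consider the powers $r^\alpha$. For $\alpha=1$ and nodes in convex position, some noncrossing matching is always optimal, and there are at most $4^n$ of these. Any smaller exponent destroys this structure.

**THEOREM 5.2.** *Fix $0<\alpha<1$. For every permutation $\pi$ of $\{1,\dots,n\}$ there is a convex polygon with vertices $y_1,\dots,y_n,x_1,\dots,x_n$, in this order, whose unique minimum-cost bipartite matching under $|x-y|^\alpha$ joins each $y_j$ to $x_{\pi(j)}$. Hence a decision tree of bounded outdegree, with matchings at its leaves, needs depth $\Omega(n\log n)$ on ordered convex polygons.*

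*Proof.* Put $k=1/(1-\alpha)>1$. For $\xi>0$, let $x(\xi)$ have polar angle $\phi=\arctan\xi$ and radius $r=\cos^k\phi$. Then $r^{\alpha-1}\cos\phi=1$. For $\xi$ near $1$ and $y=(t,b)$ with $t=O(\delta)$ and $b=O(\delta^2)$, Taylor expansion gives
$$|x(\xi)-y|^\alpha=r^\alpha-\alpha t-\alpha\xi b+\tfrac\alpha2G(\xi)t^2+O(\delta^3),$$
where $G(\xi)=(1+\xi^2)^{(k-1)/2}(\xi^2-1/k)$. Note that $H=G'(1)>0$.

Take $\delta=\epsilon^2$ and
$$x_i=x(1+\epsilon i),\qquad y_j=\Bigl(\delta j,\ \delta^2H\Bigl(\frac{j^2}2+\frac{\pi(j)}{4n}\Bigr)\Bigr).$$
The terms in $\epsilon\delta^2ij^2$ cancel. For suitable $u_i$ and $v_j$, this leaves
$$|x_i-y_j|^\alpha=u_i+v_j-\frac{\alpha H}{4n}\,\epsilon\delta^2\,i\,\pi(j)+O(\epsilon^2\delta^2).$$
By the rearrangement inequality, the stated matching is the unique optimum for small $\epsilon$.

It remains to check convex position. The second differences of $j^2/2+\pi(j)/(4n)$ are positive. So through each $y_j$ there is a line of slope $O(\delta)$ with all other nodes strictly above it. Next, $\log r$ is concave in $\phi$, so $r^2+2r'^2-rr''>0$. Hence the curve $x(\xi)$ bends strictly toward the side of its tangent that contains the origin. For small $\epsilon$, the tangent at each $x_i$ has all other nodes strictly on that side.

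All $2n$ nodes are therefore vertices of their convex hull, and the outer normals of these lines occur in the stated order. The decision tree needs $n!$ leaves. ∎

The polygon in Theorem 5.2 varies with the input. Our results do not determine the complexity for a fixed power on a fixed ellipse. We also do not know whether Theorem 4.1 holds without the assumption on branches.
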